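# A sharp local-to-global bound for the general modulus-based synchronous multi-splitting method for linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which local convergence factors guarantee global convergence of the general modulus-based synchronous multi-splitting (GMSM) method. Let $\sigma$ be the largest spectral radius of its local iteration matrices when the signs of their off-diagonal entries are chosen arbitrarily. For an $H_+$-matrix and any multi-splitting that defines the method, $\sigma\le1/\sqrt2$ implies convergence for every right-hand side and initial vector. The constant is the best possible, even for the Jacobi splitting of a strictly diagonally dominant M-matrix with bipartite graph, where $\sigma$ is the actual worst local convergence factor. For the Jacobi splitting, a dominance condition proposed by Xue and Wang is shown to give local convergence at every nondegenerate solution. It does not give global convergence: periodic orbits occur in order 16, however large a safety factor is put into the condition. For $H_+$-matrices of order 18 these orbits can be made attracting.

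**Keywords**- linear complementarity problem; modulus-based method; multi-splitting; local and global convergence; periodic orbit

## I. INTRODUCTION

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

We write $A=D-B$, where $D$ is the diagonal part of $A$. Inequalities and absolute values are entrywise, and $\mathbf 1$ is the vector of ones.

Problem (1) models contact, free boundary and equilibrium problems (see [1]). Bai [2] introduced modulus-based matrix splitting methods for it, and Bai and Zhang [3] gave their multi-splitting form. Zhang and Ren [4] admitted H-splittings, and Li [5] used two positive diagonal parameter matrices $\Omega_1,\Omega_2$. The convergence domains were enlarged further in [6, 7]; see [8] for a recent review. For $H_+$-matrices, the standard proof bounds the error by a nonnegative matrix and requires its spectral radius to be less than one.

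Xue and Wang [9] combined [3] and [5] into the GMSM method. Their Corollary 3.3 asserts global convergence when $A$ is a strictly diagonally dominant M-matrix, all splittings are M-splittings, and

$$\Omega_2\mathbf 1>|B|\Omega_1\mathbf 1. \tag{2}$$

This goes beyond the standard test. Put $\Omega=\Omega_2\Omega_1^{-1}$. For the Jacobi splitting, that test requires $\min(\Omega,D)-|B|$ to be an M-matrix. The corollary only requires $D-|B|$ and $\Omega-|B|$ to be M-matrices separately. We show that this weaker requirement is exactly the criterion for *local* convergence, if the off-diagonal signs are left free. This raises the question of how much local convergence implies global convergence.

In this paper the question is answered in terms of the number $\sigma$ described in the abstract (Definition 2.2).

- If $A$ is an $H_+$-matrix and $\sigma\le1/\sqrt2$, the GMSM method converges globally, whatever the splittings and weights (Theorem 3.1).
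- For the Jacobi splitting of an $H_+$-matrix, $\sigma<1$ if and only if $\Omega-|B|$ is an M-matrix (Theorem 3.2).
- There are Jacobi iterations that satisfy all hypotheses of [9, Corollary 3.3], have $\sigma\le1/\sqrt2+O(n^{-1}\log n)$, and cycle. Others, of order 16, cycle although both dominance conditions hold by an arbitrarily large factor (Theorem 3.3). If four off-diagonal entries may be positive, the cycles can be made attracting, with order 18 in place of 16 (Theorem 3.4).

That stable Jacobians need not give global stability is known for general maps and feedback systems, as the failure of the discrete Markus–Yamabe and Kalman conjectures [10–12]. We know of no earlier sharp local-to-global constant for modulus-based methods.

Section II collects notation and recalls the method. Section III contains the convergence theorems and the examples, and Section IV concludes.

## II. PRELIMINARIES

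We denote the spectral radius of $X$ by $\rho(X)$ and its principal submatrix on an index set $\beta$ by $X[\beta]$. The graph of $X$ has an edge $j\to i$ when $i\ne j$ and $x_{ij}\neq0$. Matrices of order one count as irreducible. For a vector $y$ we put $y^+=\max(y,0)$ and $y^-=\min(y,0)$.

**Definition 2.1** ([13]) A real square matrix $X$ is

(1) an M-matrix, if its off-diagonal entries are nonpositive and $X^{-1}\ge0$;

(2) an $H_+$-matrix, if its diagonal is positive and its comparison matrix $\langle X\rangle$, with entries $|x_{ii}|$ and $-|x_{ij}|$ for $i\ne j$, is an M-matrix.

A splitting $X=M-N$ is an M-splitting if $M$ is an M-matrix and $N\ge0$. It is an H-splitting if $\langle M\rangle-|N|$ is an M-matrix.

Throughout, $A$ is an $H_+$-matrix, so (1) has a unique solution $z^*$ [1]. It is called nondegenerate if $z^*+Az^*+q>0$.

**Lemma 2.1** ([13]) A matrix $X$ with nonnegative off-diagonal entries has a largest real eigenvalue $\mu(X)$, with the following properties.

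(1) $\mu(X[\beta])\le\mu(X)$, and $\mu(X)=\rho(X)$ if $X\ge0$.

(2) $\mu(X)<\tau$ if and only if $X\xi<\tau\xi$ for some $\xi>0$, and also if and only if $\tau I-X$ is an M-matrix.

(3) Let $X$ be irreducible. Then $\mu(X)$ has positive left and right eigenvectors. If $\xi>0$ and $X\xi\le\tau\xi$, then $\mu(X)\le\tau$, with equality only if $X\xi=\tau\xi$. The same holds with both inequalities reversed.

Let $\Omega_1,\Omega_2$ be positive diagonal matrices. Let $A\Omega_1=M_k-N_k$, $k=1,\dots,l$, with each $\Omega_2+M_k$ nonsingular, and let $E_k\ge0$ be diagonal with $\sum_kE_k=I$.

**Method 2.1. The GMSM method** ([9])

Step 1. *Choose $x^{(0)}\in R^n$ and put $m=0$.*

Step 2. *For each $k$, solve* $(\Omega_2+M_k)x^{(m,k)}=N_kx^{(m)}+(\Omega_2-A\Omega_1)|x^{(m)}|-q$.

Step 3. *Form $x^{(m+1)}=\sum_kE_kx^{(m,k)}$ and $z^{(m+1)}=\Omega_1(|x^{(m+1)}|+x^{(m+1)})$. Increase $m$ by one and go to Step 2.*

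Put $y=2\Omega_1x$ and $\Lambda=2\Omega_1\sum_kE_k(\Omega_2+M_k)^{-1}$. Substituting $N_k=M_k-A\Omega_1$ gives $z^{(m)}=(y^{(m)})^+$ and $y^{(m+1)}=\Phi(y^{(m)})$, where

$$\Phi(y)=Uy^++Vy^--\Lambda q,\qquad U=I-\Lambda A,\qquad V=I-\Lambda\Omega. \tag{3}$$

The vector $y^*=z^*-\Omega^{-1}(Az^*+q)$ is a fixed point of $\Phi$.

For $\alpha\subseteq\{1,\dots,n\}$, let $J_\alpha$ take its $j$th column from $U$ if $j\in\alpha$ and from $V$ otherwise. If $z^*$ is nondegenerate with support $\alpha$, then $\Phi(y)-y^*=J_\alpha(y-y^*)$ near $y^*$. Thus $\rho(J_\alpha)$ is the local convergence factor. Every $\alpha$ occurs for some $q$.

**Definition 2.2** For a real square matrix $X$, let $\sigma(X)$ be the largest spectral radius of a matrix obtained from $X$ by changing signs of off-diagonal entries. For Method 2.1 put

$$\sigma_0=\max_\alpha\rho(J_\alpha),\qquad \sigma=\max_\alpha\sigma(J_\alpha).$$

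For H-splittings, the nonnegative matrix used in the standard proof is

$$L=\sum_kE_k(\Omega_2+\langle M_k\rangle)^{-1}(|N_k|+|\Omega_2-A\Omega_1|).$$

It satisfies $|J_\alpha|\le\Omega_1L\Omega_1^{-1}$, so $\sigma_0\le\sigma\le\rho(L)$.

## III. MAIN RESULTS

### A. From local to global convergence

The first lemma shows that $\sigma(X)$ is the radius of Varga's minimal Geršgorin set [14]. Its proof uses Hölder's inequality as in Kingman's convexity theorem [15].

**Lemma 3.1** Let $X=R+C$ be real, with diagonal part $R=\mathrm{diag}(r_i)$. Then

$$\sigma(X)=\max\{\mu(|C|+R),\,\mu(|C|-R)\},\qquad \rho(|X|)\le\sqrt2\,\sigma(X). \tag{4}$$

If $X$ is irreducible and $\rho(|X|)=\sqrt2\,\sigma(X)>0$, then every $r_i$ equals $\pm\sigma(X)/\sqrt2$, and both signs occur.

**Proof.** Let $s$ be the maximum in (4), so that $s\ge|r_i|$ for all $i$. One of $R\pm|C|$ has an eigenvalue of modulus $s$, hence $\sigma(X)\ge s$.

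For $\tau>s$, choose $\xi,\eta>0$ with $|C|\xi<(\tau I-R)\xi$ and $|C|\eta<(\tau I+R)\eta$. For $0\le\theta\le1$ put $w_i=\xi_i^\theta\eta_i^{1-\theta}$. Hölder's inequality gives

$$(|C|w)_i<(\tau-r_i)^\theta(\tau+r_i)^{1-\theta}w_i. \tag{5}$$

Let $\zeta$ be a complex number of modulus $\tau$ and argument $\varphi$, and take $\theta=\cos^2(\varphi/2)$. Then

$$|\zeta-r_i|^2=\theta(\tau-r_i)^2+(1-\theta)(\tau+r_i)^2\ge(\tau-r_i)^{2\theta}(\tau+r_i)^{2(1-\theta)}.$$

So $(\zeta I-Y)\,\mathrm{diag}(w)$ is strictly diagonally dominant for every $Y$ obtained from $X$ by off-diagonal sign changes. No such $Y$ has an eigenvalue of modulus $\tau$, which proves $\sigma(X)=s$.

With $\theta=1/2$, (5) gives

$$(|X|w)_i\le\Big(|r_i|+\sqrt{\tau^2-r_i^2}\Big)w_i\le\sqrt2\,\tau w_i. \tag{6}$$

Hence $\rho(|X|)\le\sqrt2\,s$.

If $X$ is irreducible, take for $\xi,\eta$ the positive eigenvectors of $|C|\pm R$. Then (6) holds with $\tau=s$. If $\rho(|X|)=\sqrt2\,s>0$, Lemma 2.1(3) forces equality in (6), so $|r_i|=s/\sqrt2$. If all $r_i$ had one sign, $|X|$ would be one of $|C|\pm R$, and then $\rho(|X|)\le s$. ∎

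**Theorem 3.1** Let $A$ be an $H_+$-matrix and let $\sigma\le1/\sqrt2$. Then the sequence $z^{(m)}$ of Method 2.1 converges to $z^*$ for every $q$ and every $x^{(0)}$.

**Proof.** For $\theta\in[0,1]^n$ put $T_\theta=|U|\,\mathrm{diag}(\theta)+|V|\,\mathrm{diag}(\mathbf 1-\theta)$. The determinant is linear in each column, so $\det(\tau I-T_\theta)$ is a convex combination of the numbers $\det(\tau I-|J_\alpha|)$. By (4), these are positive for $\tau>1$. Therefore

$$\rho(T_\theta)\le1\quad\text{for all }\theta. \tag{7}$$

Steps 1–3 prove the following claim: *for any $q$, a nonempty compact set $K$ with $K\subseteq\Phi(K)$ is a single point.*

*Step 1: oscillations.* Let $\ell_j,\ell_j',\ell_j''$ be the oscillations (maximum minus minimum) of $y_j,y_j^+,y_j^-$ on $K$. Then $\ell_j=\ell_j'+\ell_j''$. Suppose $\ell\neq0$, and choose $\theta\in[0,1]^n$ with $\ell_j'=\theta_j\ell_j$. Every point of $K$ has a preimage in $K$, so

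$$\ell\le|U|\ell'+|V|\ell''=T_\theta\ell. \tag{8}$$

Restrict the graph of $T_\theta$ to the indices with $\ell_j>0$, and take a strongly connected component $\beta$ that no edge enters. Then $\ell_\beta\le T_\theta[\beta]\ell_\beta$. By (7) and Lemma 2.1(3), $\rho(T_\theta[\beta])=1$ and (8) is an equality in the rows $i\in\beta$. This equality has the following consequence.

(∗) Let $i\in\beta$ and $y,\Phi(y)\in K$. If $\Phi(y)$ maximizes the $i$th coordinate on $K$, then $y$ maximizes on $K$ each of the $2n$ functions $u_{ij}y_j^+$ and $v_{ij}y_j^-$. The same holds for minima.

*Step 2: the diagonal entries.* For $j\in\beta$, call the $j$th column of $U[\beta]$ active if $\ell_j'>0$, and that of $V[\beta]$ active if $\ell_j''>0$. Let $w>0$ satisfy $w^TT_\theta[\beta]=w^T$.

Every active column $c$ with index $j$ satisfies $w^T|c|=w_j$. This is clear when only one column with index $j$ is active. When both are active, $w_j$ is a proper convex combination of their two values. If one value exceeded $w_j$, a small change of $\theta_j$ would give $\rho(T_\theta[\beta])>1$ by Lemma 2.1(3), contrary to (7).

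Fix an active column, with index $k$. For each other $j\in\beta$, choose an active column that contains the first edge of a shortest path in $\beta$ from $j$ to $k$. These columns form $J_\alpha[\beta]$ for some $\alpha$. Let $\beta_0$ consist of $k$ and the indices reachable from $k$ in the graph of this matrix.

All indices can reach $k$, and no edge leaves $\beta_0$. Hence $J_\alpha[\beta_0]$ is irreducible and $w_{\beta_0}^T|J_\alpha[\beta_0]|=w_{\beta_0}^T$. Thus $\rho(|J_\alpha[\beta_0]|)=1$, while $\sigma(J_\alpha[\beta_0])\le1/\sqrt2$ by (4) and Lemma 2.1(1). This is the equality case of Lemma 3.1. Since the fixed column was arbitrary, every active column has diagonal entry $\pm1/2$, and both signs occur.

If both columns with index $k$ are active, then $u_{kk}=v_{kk}$. Otherwise $u_{kk}y_k^+$ and $v_{kk}y_k^-$ could not be maximal together (if $u_{kk}>0$) or minimal together (if $u_{kk}<0$), contrary to (∗). So for every $k\in\beta$,

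$$u_{kk}y_k^++v_{kk}y_k^-=r_ky_k\ \text{ on }K,\qquad r_k=\pm\tfrac12,$$

and both signs occur.

*Step 3: a contradiction.* Since $\beta$ is strongly connected, it contains an edge $j\to i$ with $r_j=-1/2$ and $r_i=1/2$. One of $u_{ij}y_j^+$ and $v_{ij}y_j^-$ is then nonconstant on $K$. This function attains one of its two extreme values only where $y_j$ equals a certain endpoint $\bar y$ of its range. Suppose this value is the maximum; the other case is symmetric.

Take $y\in K$ with $y_i$ maximal, and take $\hat y,\check y\in K$ with $\Phi(\hat y)=y$ and $\Phi(\check y)=\hat y$. By (∗) in row $i$, $\hat y_i$ is maximal and $\hat y_j=\bar y$. Applying (∗) in row $i$ again gives $\check y_j=\bar y$. But $r_j<0$, so (∗) in row $j$ puts $\check y_j$ and $\hat y_j$ at opposite endpoints. This contradicts $\ell_j>0$ and proves the claim.

*Step 4: convergence.* Suppose an orbit is unbounded. Choose $m_k\to\infty$ with $\|y^{(m_k)}\|=\max_{m\le m_k}\|y^{(m)}\|\to\infty$. Along a subsequence, $y^{(m_k-j)}/\|y^{(m_k)}\|$ converges to a vector $\eta_j$ for every $j\ge0$. We have $\|\eta_0\|=1$, $\|\eta_j\|\le1$, and $\eta_j=U\eta_{j+1}^++V\eta_{j+1}^-$. The closure of $\{0,\eta_0,\eta_1,\dots\}$ contradicts the claim for $q=0$.

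So every orbit is bounded, and its set $K$ of limit points satisfies $\Phi(K)=K$. The claim applied to $K\cup\{y^*\}$ gives $y^{(m)}\to y^*$. ∎

**Remark:** 1. For every $\tau>\sqrt2\,\sigma$, the map $\Phi$ has Lipschitz constant at most $\tau$ in a weighted 1-norm. This follows from (4) by the column exchange argument for product families (see [16]). Add a small positive number to all entries of $|U|$ and $|V|$, and select the columns so as to maximize the spectral radius, which is at most $\tau$. Let $w>0$ be the left Perron vector of this selection. Every column $c$ with index $j$ has $w^Tc\le\tau w_j$, since otherwise an exchange would increase the spectral radius. As $|y-\tilde y|=|y^+-\tilde y^+|+|y^--\tilde y^-|$, we obtain

$$w^T|\Phi(y)-\Phi(\tilde y)|\le\tau\,w^T|y-\tilde y|.$$

2. Theorem 3.1 is not contained in the test $\rho(L)<1$. Let $A$ be an M-matrix with $\rho(D^{-1}B)=0.7$, and take $\Omega_1=I$, $\Omega_2=0.3D$ and $M_k=1.7D$. Then $U=D^{-1}B$ and $V=0.7I$, so $\sigma=0.7$, whereas $\rho(L)=1.4$.

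We now turn to the *Jacobi splitting* $M_k=D\Omega_1$, $k=1,\dots,l$, for which $l$ and the weights are immaterial. Here $\Lambda=2(\Omega+D)^{-1}$, $U=R+C$ and $V=-R$, where

$$R=(\Omega-D)(\Omega+D)^{-1},\qquad C=\Lambda B,\qquad \Phi(y)=R|y|+Cy^+-\Lambda q. \tag{9}$$

Also, $L$ is similar to $|U|$, and $I-|U|=\Lambda(\min(\Omega,D)-|B|)$. This gives the form of the standard test quoted in Section I.

**Theorem 3.2** Let $A$ be an $H_+$-matrix and use the Jacobi splitting.

(1) $\sigma=\sigma(U)$. This is the largest local convergence factor over all sign changes of off-diagonal entries of $A$ and all $q$ with a nondegenerate solution.

(2) $\sigma<1$ if and only if $\Omega-|B|$ is an M-matrix. In particular, (2) implies local convergence at every nondegenerate solution.

(3) If $A$ is an M-matrix with bipartite graph, then $\sigma=\sigma_0=\rho(U)$. In this case $\rho(U)\le1/\sqrt2$ implies global convergence for every $q$.

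**Proof.** After a permutation, $J_\alpha$ is block triangular. Its diagonal blocks are $U[\alpha]$ and a principal submatrix of $-R$. By (4) and Lemma 2.1(1), $\sigma(J_\alpha)\le\sigma(U)$, with equality for $\alpha=\{1,\dots,n\}$. Sign changes in $C$ are exactly sign changes in $B$. This proves the first assertion.

Next,

$$I-R-|C|=\Lambda(D-|B|),\qquad I+R-|C|=\Lambda(\Omega-|B|).$$

The first matrix is an M-matrix, so the criterion follows from (4) and Lemma 2.1(2). Condition (2) reads $(\Omega-|B|)\Omega_1\mathbf 1>0$, which makes $\Omega-|B|$ an M-matrix.

In the last case $C\ge0$. Conjugation by the diagonal matrix with entries $\pm1$ on the two vertex classes takes $R+C$ to $R-C$. Hence (4) gives $\sigma(U)\le\rho(U)\le\sigma_0\le\sigma$, and Theorem 3.1 applies. ∎

### B. Sharpness of the constant

The equality case of Lemma 3.1 suggests a cycle with diagonal entries near $1/2$ and $-1/2$. A chain of components with a positive diagonal entry amplifies slowly varying signals. A chain with a negative one amplifies alternating signals. In the linear iteration each chain damps what the other amplifies. We use the operation $y\mapsto y^+$ to reshape the signal between the chains, so that both amplify it.

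Fix $0<a<1$ and a period $p$. For integers $m$ and $j\ge0$ put

$$\psi_j(m)=\binom mj a^{m-j}\ \ (m\ge j),\qquad\psi_j(m)=0\ \ (m<j),\qquad g_j(m)=\sum_{k\in\mathbb Z}\psi_j(m+kp).$$

Let $\chi$ be the indicator function of $p\mathbb Z$, and let $(\Delta f)(m)=f(m+1)-af(m)$. Pascal's rule gives

$$\Delta g_0(m)=\chi(m+1),\qquad \Delta g_j=g_{j-1}\quad(j\ge1). \tag{10}$$

**Lemma 3.2** Let $\nu\ge6$, $t\ge2\nu$ and $p\ge2t$ be integers. There is $\delta\in[(\nu-\frac12)/t,\ \nu/t]$ such that, for $a=1-\delta$,

$$g_\nu(m)\le g_\nu(t)-\gamma\quad\text{for all }m\not\equiv t \pmod p,\qquad\text{where }\gamma=\psi_\nu(t)/t^2.$$

**Proof.** Write $\psi=\psi_\nu$ and $g=g_\nu$, and let $\delta$ lie in the stated interval. For $m>\nu$,

$$\frac{\psi(m)}{\psi(m-1)}=\frac a{1-\nu/m}. \tag{11}$$

Consequently, for $m\in\{t,t+1\}$,

$$F(m):=\frac{a\,(g(m)-g(m-1))}{\psi(m)}=\frac\nu m-\delta-H(m),$$

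where

$$H(m)=\sum_{k\ge1}\Big(\delta-\frac\nu{m+kp}\Big)\frac{\psi(m+kp)}{\psi(m)}.$$

All terms of $H(m)$ are nonnegative.

We first bound $H$. The ratio (11) decreases in $m$, so $\psi(m+kp)/\psi(m)\le\kappa^k$ with $\kappa=\psi(t+p)/\psi(t)$. For $m>t$,

$$\frac a{1-\nu/m}=\frac a{1-\nu/t}\cdot\frac{1-\nu/t}{1-\nu/m}\le\Big(1+\frac1t\Big)\exp\Big(\frac\nu m-\frac\nu t\Big).$$

Multiply these inequalities for $m=t+1,\dots,t+p$ and put $x=p/t\ge2$. This gives

$$\kappa\le(1+x)^\nu\exp(-(\nu-1)x)\le3^\nu\exp(-2(\nu-1))<\frac1{5\nu}.$$

The last inequality holds for $\nu=6$ because $6\cdot729\exp(-10)<0.199$, and it persists as $\nu$ grows. Hence

$$0\le H(m)\le\frac{\delta\kappa}{1-\kappa}\le\frac1{4t}.$$

The sum $F(t)+F(t+1)$ is continuous in $\delta$. It is negative at $\delta=\nu/t$. At $\delta=(\nu-\frac12)/t$ it is at least

$$\frac1t-\frac\nu{t(t+1)}-\frac1{2t}>0.$$

Choose $\delta$ so that the sum vanishes.

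A termwise comparison using (11) gives $H(t+1)\ge(1-\frac\nu{t+1})H(t)$. Therefore

$$F(t)-F(t+1)\ge\frac\nu{t(t+1)}-\frac{\nu}{4t(t+1)},$$

and so

$$F(t)=-F(t+1)\ge\frac{3\nu}{8t(t+1)}\ge\frac1{t^2}.$$

Since $a<1$ and $\psi(t+1)\ge a\psi(t)$, it follows that $g(t\pm1)\le g(t)-\gamma$.

The remaining values are handled by a discrete form of Rolle's theorem. Suppose $g(m_0)>\max\{g(t-1),g(t+1)\}$ for some $m_0\not\equiv t$. Then, for a suitable constant $b$, the periodic function $f=g-b$ has strictly alternating signs at four points $m_1<m_2<m_3<m_4<m_5:=m_1+p$.

The increments of $a^{-m}f(m)$ are $a^{-m-1}\Delta f(m)$. So each interval $[m_i,m_{i+1})$ contains a point at which $\Delta f$ has the sign of $f(m_{i+1})$. Thus $\Delta f$ also has four such points, and by induction so has $\Delta^{\nu+1}f$. By (10), $\Delta^{\nu+1}f$ is constant except at one point in each period. This is a contradiction. ∎

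**Theorem 3.3** For the Jacobi splitting, there are strictly diagonally dominant M-matrices $A$ with bipartite graph, matrices $\Omega_1,\Omega_2$ satisfying (2), and vectors $q,x^{(0)}$ for which $z^{(m)}$ is periodic and nonconstant, although $z^*$ is nondegenerate and the method converges locally. They can be chosen in either of the following ways.

(1) The order $n$ is any sufficiently large multiple of 4, and

$$\sigma_0=\sigma\le\frac1{\sqrt2}+O\Big(\frac{\log n}n\Big).$$

(2) The order is 16, and for any prescribed $\varepsilon>0$,

$$|B|\mathbf 1\le\varepsilon D\mathbf 1,\qquad |B|\Omega_1\mathbf 1\le\varepsilon\,\Omega_2\mathbf 1.$$

**Proof.** Let $\nu\ge6$ and $t\ge2\nu$ be even. Put $p=2t+4$ and $n=2\nu+4$. Take $a,\gamma$ from Lemma 3.2, and define $c>0$ by $c^{\nu+2}\gamma=1$. Set

$$R=\mathrm{diag}(\underbrace{a,\dots,a}_{\nu+1},0,\underbrace{-a,\dots,-a}_{\nu+1},0),\qquad D=I-R,\qquad\Omega=I+R.$$

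Let $(By)_i=cy_{i-1}$, with indices modulo $n$. The graph of $A=D-B$ is an even cycle and $\Lambda=I$. The iteration (9) becomes

$$y_i(m+1)=r_i|y_i(m)|+c\,y_{i-1}^+(m)-q_i. \tag{12}$$

*The orbit.* Put $\tilde g_j(m)=(-1)^{m-j}g_j(m)$. Since $p$ is even, these functions are $p$-periodic and satisfy (10) with $-a$ in place of $a$. Since $t-\nu$ is even, $\tilde g_\nu(t)=g_\nu(t)$. Also $\tilde g_\nu\le g_\nu$, so $\tilde g_\nu$ satisfies the inequality of Lemma 3.2.

Choose $b$ larger than every $c^{j+1}g_j(m)$ with $0\le j\le\nu$. With $m'=m-t-2$ and $0\le j\le\nu$, define

$$\begin{aligned}
y_{j+1}(m)&=b+c^{j+1}g_j(m), & y_{\nu+2}(m)&=1+\frac{g_\nu(m-1)-g_\nu(t)}{\gamma},\\
y_{\nu+3+j}(m)&=b+c^{j+1}\tilde g_j(m'), & y_n(m)&=1+\frac{\tilde g_\nu(m'-1)-g_\nu(t)}{\gamma}.
\end{aligned}\tag{13}$$

All components with $r_i\ne0$ are positive. By Lemma 3.2 and $p=2t+4$,

$$y_{\nu+2}^+(m)=\chi(m'+1),\qquad y_n^+(m)=\chi(m+1).$$

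By (10) and $c^{\nu+2}=1/\gamma$, the quantity $r_i|y_i(m)|+cy_{i-1}^+(m)-y_i(m+1)$ is independent of $m$ for every $i$. Call it $q_i$. Then (13) is a periodic orbit of (12), and $z_n^{(m)}=\chi(m+1)$ does not converge.

The fixed point $y^*$ has components $b$ where $r_i\neq0$, and $1-g_\nu(t)/\gamma<0$ where $r_i=0$. So $z^*$ is nondegenerate.

*The spectral quantities.* Both $B+R$ and $B-R$ have characteristic polynomial

$$\zeta^2(\zeta^2-a^2)^{\nu+1}-c^n.$$

By (4), $\sigma(U)$ is its largest real root, and $\sigma(U)\ge a$. Hence

$$\sigma(U)^2\le a^2+c^2. \tag{14}$$

Multiplying the entries around the cycle shows that $\rho(D^{-1}B)$ and $\rho(\Omega^{-1}B)$ have a common value $\varrho$, where

$$\varrho^n=\gamma^{-2}(1-a^2)^{-\nu-1}. \tag{15}$$

*Case (1).* Take $t=2\nu$. Then $\frac12\le a\le\frac12+\frac1{4\nu}$. From $\binom{2\nu}\nu\ge4^\nu/(2\nu+1)$ we get

$$\gamma\ge\frac{2^\nu}{4\nu^2(2\nu+1)},\qquad c\le\frac12\big(16\nu^2(2\nu+1)\big)^{1/(\nu+2)}=\frac12+O\Big(\frac{\log\nu}\nu\Big).$$

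Now (14) gives the stated bound for $\sigma(U)$. Also $\varrho<1$ for large $\nu$, by (15).

*Case (2).* Take $\nu=6$ and let $t\to\infty$ through even values. Then

$$\gamma\ge t^{-2}\binom t6\Big(1-\frac6t\Big)^{t-6}\ge c_0t^4$$

for an absolute constant $c_0>0$, and $1-a^2\ge\delta\ge11/(2t)$. By (15), $\varrho^{16}=O(t^{-8}t^7)\to0$.

*Scaling.* Let $W$ be the diagonal matrix formed from the Perron vector of $D^{-1}B$. Replace $A,q,y$ by $W^{-1}AW$, $W^{-1}q$, $W^{-1}y$. This preserves (9) and all spectra, and gives $B\mathbf 1=\varrho D\mathbf 1$. Next form $\Omega_1$ from the Perron vector of the new matrix $\Omega^{-1}B$, and put $\Omega_2=\Omega\Omega_1$. Then $B\Omega_1\mathbf 1=\varrho\,\Omega_2\mathbf 1$.

Since $\varrho<1$, $A$ is a strictly diagonally dominant M-matrix and (2) holds. Theorem 3.2 gives local convergence and $\sigma_0=\sigma=\sigma(U)$. ∎

The Jacobi splitting of an M-matrix is an M-splitting, so these examples disprove [9, Corollary 3.3]. Theorem 3.3(1) also shows that the constants in Theorems 3.1 and 3.2(3) cannot be increased.

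If a few signs may be changed, the failure occurs on an open set.

**Theorem 3.4** Both parts of Theorem 3.3 hold with an attracting periodic orbit if $A$ is allowed to be a strictly diagonally dominant $H_+$-matrix with four positive off-diagonal entries. The orders are then all sufficiently large $n\equiv2\pmod4$ in part (1), and 18 in part (2). The method fails to converge on an open set of data $(A,\Omega_1,\Omega_2,q,x^{(0)})$.

**Proof.** Take $p=2t+6$, $n=2\nu+6$, $c^{\nu+3}\gamma=2$ and $m'=m-t-3$. Replace each component with $r_i=0$ by two consecutive such components, each coupled to its predecessor by $-c$ instead of $c$. Keep the formulas (13) for the two chains. For the first pair use

$$y_{\nu+2}(m)=c^{\nu+2}\big(g_\nu(t)-\gamma/4-g_\nu(m-1)\big),\qquad y_{\nu+3}(m)=1-c\,y_{\nu+2}^+(m-1).$$

For the second pair use the same formulas with $\tilde g_\nu(m'-1)$ in place of $g_\nu(m-1)$.

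By Lemma 3.2, $y_{\nu+2}(m)<0$ for $m\equiv t+1$, and $cy_{\nu+2}(m)\ge3/2$ otherwise. So $y_{\nu+3}(m)=1$ for $m\equiv t+2$, and $y_{\nu+3}(m)\le-1/2$ otherwise. Thus $y_{\nu+3}^+(m)=\chi(m'+1)$, and likewise $y_n^+(m)=\chi(m+1)$. As before, this is a periodic orbit for a suitable $q$.

The fixed point is again nondegenerate. Its chain components equal $b$, and the two components of each pair are positive and negative, respectively.

No component of the orbit vanishes, so $\Phi$ is affine near each of its points. The inequalities $y_{\nu+2}(m)>0$ and $y_{\nu+3}(m+1)>0$ never hold together. Hence, after the first step of the linearized iteration, no perturbation passes through this pair. The same is true of the second pair. What remains is a triangular recursion with diagonal entries $\pm a$ and $0$, all of whose solutions tend to zero.

The Jacobian of $\Phi^p$ on the orbit therefore has spectral radius less than one. So the orbit is attracting. As a fixed point of a locally affine contraction, it persists and remains attracting under small changes of the data.

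The number of reversed signs on the cycle is even. Hence $U$ is similar to $R+|B|$ by a diagonal matrix with entries $\pm1$, and again $\sigma_0=\sigma$. The characteristic polynomial gains a factor $\zeta^2$ in its first term, so (14) is unchanged. The right side of (15) is multiplied by 4. The two limits and the scaling, now applied to $|B|$, go through as before. ∎

**Remark:** 3. The factor $\sqrt2$ in Remark 1 is also sharp. A map with a nonconstant periodic orbit has Lipschitz constant at least one in every norm. For $\Phi$ from Theorem 3.3(1) and $0<\lambda\le1$, the map $\lambda\Phi$ is again of the form (9), with an M-matrix. Its local factor is $\lambda\sigma$, and its Lipschitz constant is at least $\lambda$ in every norm.

4. On the orbit (13), only components with $r_i=0$ become negative. So $z^{(m)}$ is also an orbit of the projected iteration $z\mapsto(z-(Az+q))^+$, which is Method 2.1 with $\Omega_1=\Omega_2=M_k=I$. The constant $1/\sqrt2$ is therefore sharp for this iteration too.

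5. Theorem 3.2(2) does not extend to all M-splittings. Take the Gauss–Seidel splitting with

$$A=\begin{pmatrix}1&-2&0\\0&4&-2\\-2&0&4\end{pmatrix},\qquad\Omega=\mathrm{diag}(9,1,1).$$

Both $A$ and $\Omega-|B|$ are M-matrices. For $\alpha=\{2,3\}$, however, $\det(I+J_\alpha)=-7\det\Lambda<0$, so $J_\alpha$ has an eigenvalue below $-1$.

## IV. CONCLUSION

For $H_+$-matrices, the GMSM method converges globally whenever $\sigma\le1/\sqrt2$, and no larger constant has this property. For the Jacobi splitting, dominance of $D$ and of $\Omega$ over $|B|$, taken separately, characterizes local convergence for all off-diagonal signs at nondegenerate solutions. No safety factor turns it into a global criterion once the order is at least 16.

Two questions remain open. The first is the least order in which such a failure occurs. The second concerns the Jacobi splitting of M-matrices whose graph is not bipartite, where $\sigma_0$ may be smaller than $\sigma$. There $|r_i|\le\sigma_0$ gives $|U|\le U+2\sigma_0I$, so $\rho(L)\le3\sigma_0$. The best constant in terms of $\sigma_0$ over all M-matrices thus lies between $1/3$ and $1/\sqrt2$; we have not determined it.
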